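\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\sO}{\mathsf O}
\newcommand{\sF}{\mathsf F}
\newcommand{\sB}{\mathsf B}
\newcommand{\sR}{\mathsf R}
\newcommand{\op}{{\rm op}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\begin{document}
\title[Hermite estimators of a regression derivative]{On the Worst-Case Risk of the Hermite Projection Estimators of a Regression Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with the two estimators of a regression derivative that Comte and Marie deduce from a least squares fit in the Hermite basis. The design density is bounded by a large enough constant $K$, its inverse Gram matrices satisfy $\|\Psi_m^{-1}\|_{\op}\le Km^\gamma$ with $\gamma>1/2$, and the regression function has Sobolev-Hermite regularity $s>1$. For deterministic dimensions satisfying the usual stability condition, we find the worst-case risk of both estimators up to constants. For the derivative of the fit, it is
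$m^{1+2\gamma/3-s}+m^{\min(\gamma+3/2,\,2+2\gamma/3)}/n$.
When $s>1+\gamma$, both estimators converge faster than was known, and the second is slower than the first exactly when $\gamma>3/4$. The smaller orders suggested by Comte and Marie on numerical grounds fail for every $\gamma$. They do hold, for the first estimator, when the design is a bounded centered Gaussian scale mixture.
\end{abstract}
\maketitle

\section{Introduction}

We observe $(X_i,Y_i)_{1\le i\le n}$ in the model
\begin{equation}\label{model}
Y_i=b(X_i)+\varepsilon_i .
\end{equation}
The $X_i$'s are i.i.d. with a density $f$ on $\mathbb R$. The $\varepsilon_i$'s are i.i.d., independent of the design, with mean $0$ and variance $\sigma^2\in(0,\infty)$. Our question is how accurately $b'$ is recovered from a least squares fit of $b$ on the first Hermite functions.

\subsection{Motivation and bibliographical elements}
On a compact set where $f$ is bounded from below, the optimal rates for derivatives are due to Stone \cite{Stone}, and least squares projection estimators are analyzed in Baraud \cite{Baraud}. On the real line, $f$ has no positive lower bound. Following Cohen {\it et al.} \cite{CDL} and Comte and Genon-Catalot \cite{CGC}, one controls instead the inverse of the Gram matrix $\Psi_m$ of the first $m$ basis functions in $\mathbb L^2(f(x)dx)$.

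In this setting, Comte and Marie \cite{CM} study two estimators of $b'$. The first differentiates the least squares fit, and the second estimates the projection of $b'$. Suppose that $f$ is bounded, that $\|\Psi_m^{-1}\|_{\op}\lesssim m^\gamma$, and that $b$ has Sobolev-Hermite regularity $s>1+\gamma$. Their Corollary 4.3 bounds both risks by a constant times
\begin{equation}\label{old}
m^{1+\gamma-s}+\frac{m^{\gamma+3/2}}{n},
\qquad\text{which leads to the rate}\qquad n^{-(s-1-\gamma)/(s+1/2)}.
\end{equation}
To our knowledge, this is the best available bound for these estimators. Three questions are left open in \cite[Section 3.2 and Remark 4.4]{CM}.
\begin{enumerate}
\item Is the rate (\ref{old}) optimal?
\item Do the factors $\Psi_m$ and $\Psi_m^{-1}$ in the risk bounds compensate each other? Numerical evidence suggested so, and the risk would then be of order $m^{1-s}+m^2/n$.
\item Which of the two estimators should be preferred?
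\end{enumerate}

The second question asks for a weighted Markov-Bernstein inequality. Such inequalities are classical for regular weights, see Freud \cite{Freud} for exponential weights and Mastroianni and Totik \cite{MT} for doubling weights. No local regularity of $f$ is available here. Differentiation of Hermite expansions with perturbed coefficients has been studied recently (Kyselov and Solodky \cite{KS}), but no design is involved there. The sensitivity of least squares to a change of design is examined in \cite{BLS} for the uniform norm.

\subsection{Contributions of the paper}
We answer the three questions by computing the worst-case risk of both estimators under the assumptions above. For estimator $i\in\{1,2\}$ and any deterministic dimension $m$ satisfying the stability condition, it is of exact order $m^{a_i-s}+m^{v_i}/n$, where
\begin{equation}\label{exponents}
\begin{aligned}
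a_1&:=1+\frac{2\gamma}3, &\qquad v_1&:=\min\Big(\gamma+\frac32,\ 2+\frac{2\gamma}3\Big),\\
a_2&:=\max\Big(a_1,\ \gamma+\frac34\Big), &\qquad v_2&:=\max\Big(v_1,\ \gamma+\frac34\Big).
\end{aligned}
\end{equation}
Thus the rate (\ref{old}) can always be improved, the compensation is only partial, and the first estimator is strictly better in the worst case when $\gamma>3/4$. For Gaussian, Student or Laplace designs, we prove that the compensation is complete for the first estimator. It fails for the second one, even for Gaussian or Student designs.

The upper bounds come from a Bernstein inequality valid for every bounded weight, in which the condition number has the exponent $2/3$. It is proved by an integration by parts of the kind used for nonlinear Gagliardo-Nirenberg inequalities (see Ka\l amajska and Peszek \cite{KP}). The main work lies in the lower bounds on the bias, for which we add thin intervals of mass around the zeros of a Hermite function. Adding masses at quadrature nodes to distort orthogonal polynomials is an idea of Rakhmanov \cite{Rakh} for Steklov's problem; see \cite{ADT,Denisov} for later work on that problem. Here the added mass must have a bounded density, and the distortion must be produced by a smooth regression function.

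Section \ref{sec:def} recalls the estimators. The risk bounds are stated in Section \ref{sec:risk}. Favorable and unfavorable designs are described in Section \ref{sec:ex}. Section \ref{sec:concl} contains concluding remarks, and the proofs are gathered in Section \ref{sec:proofs}.

\section{Definition of the estimators}\label{sec:def}

Let $(h_j)_{j\ge0}$ be the Hermite basis of $\mathbb L^2(\mathbb R,dx)$, whose norm and scalar product are denoted by $\|.\|$ and $\langle.,.\rangle$. The space $\cS_m:={\rm span}\{h_0,\dots,h_{m-1}\}$ consists of the functions $p(x)e^{-x^2/2}$ with $p$ a polynomial of degree less than $m$. We set $\|t\|_f^2:=\int t^2f$ and $\|t\|_n^2:=n^{-1}\sum_it(X_i)^2$. The Gram matrices of $h_0,\dots,h_{m-1}$ for these two norms are $\Psi_m$ and $\widehat\Psi_m$, and $\widehat b_m$ is the least squares estimator of $b$ in $\cS_m$.

\medskip
\noindent{\bf Strategy 1.} The estimator is $\partial_1\widehat b_m$, where $\partial_1t:=t'$ for $t\in\cS_m$.

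\medskip
\noindent{\bf Strategy 2.} The estimator is $\partial_2\widehat b_{m+1}$, where $\partial_2t:=-\sum_{j<m}\langle t,h_j'\rangle h_j$ for $t\in\cS_{m+1}$. Since $h_j'=\sqrt{j/2}\,h_{j-1}-\sqrt{(j+1)/2}\,h_{j+1}$, we have
\begin{equation}\label{rank2}
\partial_2t=t'+\Gamma t,\qquad
\Gamma t:=\sqrt{\frac m2}\langle t,h_{m-1}\rangle h_m+\sqrt{\frac{m+1}2}\langle t,h_m\rangle h_{m+1}.
\end{equation}

To treat both cases at once, we put $d:=m$ if $i=1$ and $d:=m+1$ if $i=2$. As in \cite{CM}, the estimators are truncated:
\[
\widetilde b_m^{\prime,i}:=\partial_i\widehat b_d\,\mathbf 1_{\Lambda_{m+1}},\qquad
\Lambda_m:=\Big\{\mathfrak L(m)(\|\widehat\Psi_m^{-1}\|_{\op}\vee1)\le\mathfrak c\frac n{\log n}\Big\}.
\]
Here $\mathfrak c=(3\log(3/2)-1)/9$ and $\mathfrak L(m)=K_0\sqrt m$, where $K_0$ is a numerical constant such that $\sum_{j<m}h_j^2\le\mathfrak L(m)$.

\section{Risk bounds}\label{sec:risk}

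\subsection{Notations and assumptions}
Equip the domain $\cS_d$ of $\partial_i$ and its range with the norm $\|.\|_f$. The squared operator and Hilbert-Schmidt norms of $\partial_i$ are
\begin{equation}\label{OF}
\sO_i(m,f):=\sup_{t\in\cS_d}\frac{\|\partial_it\|_f^2}{\|t\|_f^2},\qquad
\sF_i(m,f):=\int\sup_{t\in\cS_d}\frac{(\partial_it)(x)^2}{\|t\|_f^2}\,f(x)dx .
\end{equation}
They are denoted by $\|\Delta_{m,m+1}^{f,i}\|_{\op}^2$ and $\|\Delta_{m,m+1}^{f,i}\|_F^2$ in \cite{CM}, and Question 2 asks whether they are of order $m$ and $m^2$. Let $P$ be the orthogonal projection on $\cS_d$ in $\mathbb L^2(f(x)dx)$. The population bias and the risk are
\[
\sB_i(m,f,b):=\|\partial_iPb-b'\|_f^2,\qquad
\sR_{i,n}(m,f,b):=\mathbb E\big[\|\widetilde b_m^{\prime,i}-b'\|_n^2\big].
\]
The quantities $\sO_i,\sF_i,\sB_i$ also make sense when $\int f\neq1$. Multiplying $f$ by a constant leaves the first two unchanged and multiplies the third by that constant.

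For $s>1$ and $D>0$, the regression function belongs to
\[
W^s(D):=\Big\{b:\ \sum_{j\ge0}(j+1)^s\langle b,h_j\rangle^2\le D\Big\}.
\]
We use $(j+1)^s$ rather than $j^s$ so that the first coefficient is bounded too. For $K\ge1$, the design belongs to
\[
\cF(\gamma,K):=\big\{f\text{ density}:\ \|f\|_\infty\le K\text{ and }\|\Psi_j^{-1}\|_{\op}\le Kj^\gamma\text{ for every }j\ge1\big\}.
\]
We assume $\gamma>1/2$, because this class is empty otherwise (see Section \ref{sec:tools}). A dimension $m\ge1$ is called {\it admissible} if
\[
\mathfrak L(m+1)K(m+1)^\gamma\le\frac{\mathfrak c}2\cdot\frac n{\log n}.
\]
This is the stability assumption of \cite{CM}, made uniform over $\cF(\gamma,K)$. Constants implied by $\lesssim$ and $\asymp$ never depend on $m$ or $n$.

\subsection{Bounds valid for every bounded design}

\begin{proposition}\label{prop:upper}
Let $f$ be a bounded density. For every $t\in\cS_m$,
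\begin{equation}\label{bernstein}
\|t'\|_f^2\le3\,\|t\|_f^{2/3}\big(\|f\|_\infty\|t'\|\,\|t''\|\big)^{2/3}.
\end{equation}
Consequently, with a numerical constant $C$,
\[
\sO_1(m,f)\le6(m+1)\big(\|f\|_\infty\|\Psi_m^{-1}\|_{\op}\big)^{2/3},\qquad
\sF_1(m,f)\le\min\big(m\,\sO_1(m,f),\,Cm^{3/2}\|\Psi_m^{-1}\|_{\op}\big).
\]
Moreover, with $G:=C(1+\|f\|_\infty)m^{3/4}\|\Psi_{m+1}^{-1}\|_{\op}$,
\[
\sO_2(m,f)\le2\sO_1(m+1,f)+G,\qquad \sF_2(m,f)\le2\sF_1(m+1,f)+G .
\]
\end{proposition}

The bound $Cm^{3/2}\|\Psi_m^{-1}\|_{\op}$ on $\sF_1$ is already in \cite{CM}.

\subsection{Exact orders in the worst case}
In this subsection, $\gamma>1/2$, $i\in\{1,2\}$, the exponents are those of (\ref{exponents}), and $K\ge K_\gamma$, where $K_\gamma$ is a constant depending only on $\gamma$.

\begin{theorem}\label{thm:matrices}
For all large $m$,
\[
\sup_{f\in\cF(\gamma,K)}\sO_i(m,f)\asymp m^{a_i}
\qquad\text{and}\qquad
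\sup_{f\in\cF(\gamma,K)}\sF_i(m,f)\asymp m^{v_i}.
\]
\end{theorem}

A large operator norm does not by itself imply a large bias, since the bad direction might be invisible to smooth functions. Our main result shows that smooth functions do reach it.

\begin{theorem}\label{thm:risk}
Let $s>1$ and $D>0$. For all large $n$ and every admissible $m$,
\[
\overline{\sR}_{i,n}(m):=\sup_{f\in\cF(\gamma,K)}\ \sup_{b\in W^s(D)}\sR_{i,n}(m,f,b)\asymp m^{a_i-s}+\frac{m^{v_i}}n ,
\]
with constants depending only on $\gamma,K,s,D,\sigma$.
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $s>1$. There are admissible dimensions $m_n$ with $\overline{\sR}_{i,n}(m_n)\to0$ if and only if $s>a_i$. If $s>1+\gamma$, then
\[
\min_{m\ {\rm admissible}}\overline{\sR}_{i,n}(m)\asymp n^{-(s-a_i)/(s-a_i+v_i)} .
\]
\end{corollary}

\begin{proof}
The first claim is immediate from Theorem \ref{thm:risk}. The two terms are balanced by $m\asymp n^{1/(s-a_i+v_i)}$, which is admissible for large $n$ because $s-a_i+v_i\ge s>\gamma+1/2$.
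\end{proof}

Since $1<a_i<1+\gamma$ and $2<v_i\le\gamma+3/2$, both rates lie strictly between (\ref{old}) and the rate $n^{-(s-1)/(s+1)}$ that a complete compensation would give. For instance, let $\gamma=3$ and $s=5$. The bound (\ref{old}) is $n^{-2/11}$ and a complete compensation would give $n^{-2/3}$. The true worst-case rates are $n^{-1/3}$ for Strategy 1 and $n^{-5/21}$ for Strategy 2.

The extremal designs in these theorems depend on $m$. At the price of a logarithm and of a subsequence, they can be fixed once and for all.

\begin{proposition}\label{prop:fixed}
There is an $f\in\cF(\gamma,K)$ such that $\sO_i(m,f)\ge m^{a_i}/\log m$ for infinitely many $m$, and the same holds for $\sF_i$ with the exponent $v_i$. Moreover, let $s>1$, $D>0$, and let $m_n\ge(\log n)^3$ be admissible for large $n$. There are $f\in\cF(\gamma,K)$ and $b\in W^s(D)$ such that, for infinitely many $n$,
\[
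\sR_{i,n}(m_n,f,b)\ge\frac1{\log n}\Big(m_n^{a_i-s}+\frac{m_n^{v_i}}n\Big).
\]
\end{proposition}

\section{Examples of designs}\label{sec:ex}
From now on, $f_0(x):=(1+x^2)^{-\gamma}$ with $\gamma>1/2$.

\subsection{Regular designs}
The next result agrees with the numerical observation of \cite{CM} for Strategy 1. It also shows that no design can do better.

\begin{proposition}\label{prop:regular}
Let $f$ be a bounded density.
\begin{itemize}
\item[(i)] For every $m$, $\sF_1(m,f)\ge(\sqrt2-1)m(m-1)$.
\item[(ii)] Suppose that $f(x)\asymp\int e^{-\tau x^2}\nu(d\tau)$ on $\mathbb R$ for a finite measure $\nu$ on $(0,\infty)$. Then $\sO_1(m,f)\asymp m$ and $\sF_1(m,f)\asymp m^2$ as $m\to\infty$.
\item[(iii)] If $f\asymp f_0$, then $\sO_2(m,f)\asymp m^{\gamma+1/2}$ and $\sF_2(m,f)\asymp m^2+m^{\gamma+1/2}$ as $m\to\infty$. If $f$ is the $\mathcal N(0,1)$ density, then $\sO_2(m,f)\asymp\sF_2(m,f)\asymp\sqrt m\,(3/2)^m$.
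\end{itemize}
\end{proposition}

Part (ii) covers the centered Gaussian, Student and Laplace laws, and every $f\asymp f_0$. In the last case, Lemma \ref{lem:risk} below shows that Strategy 1 has risk $O(n^{-(s-1)/(s+1)})$ for $m\asymp n^{1/(s+1)}$, provided that $s>\max(1,\gamma-1/2)$. By (iii), the norms attached to the two strategies, which are identified in \cite[Section 4.3]{CM}, can have different orders. The common upper bounds used there keep their order.

\subsection{Unfavorable designs}
All our worst-case lower bounds come from the following construction.

\begin{proposition}\label{prop:lower}
Let $s>1$, $D>0$, $i\in\{1,2\}$, and let $f_*$ satisfy $f_0\le f_*\le Af_0$ for some $A$. Consider any one of the inequalities
\[
\sO_i(m,f)\gtrsim m^{a_i},\qquad \sF_i(m,f)\gtrsim m^{v_i},\qquad
\sup_{b\in W^s(D)}\sB_i(m,f,b)\gtrsim m^{a_i-s}.
\]
It holds for all large $m$ with $f=f_*+g_m$, for some compactly supported functions $g_m$ such that
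\begin{equation}\label{gm}
0\le g_m\le3,\qquad\int g_m\le3,\qquad\lim_{m\to\infty}\int_{-R}^Rg_m=0\ \text{ for every }R>0.
\end{equation}
\end{proposition}

The perturbation $g_m$ is essentially a comb, whose teeth are thin intervals centered at zeros of a function $u\in\cS_d$. The comb sees $u'$ much better than $u$. For the bias, we add one interval $J$ on which $u$ is very small, and we let $b$ be a small bump close to $u$ on $J$. The teeth force the fit to be nearly proportional to $u$, and $J$ fixes the proportion. A small smooth bump thus produces a large oscillating fit.

\section{Concluding Remarks}\label{sec:concl}
Theorem \ref{thm:risk} determines how far the bound (\ref{old}) can be improved under the assumptions of \cite{CM}. Together with Proposition \ref{prop:regular}, it supports the choice of Strategy 1 in the Hermite basis. The loss of Strategy 2 comes from the term $\Gamma$ in (\ref{rank2}), which involves the two last estimated coefficients.

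Our lower bounds concern these two estimators with a deterministic admissible dimension. They are not minimax bounds over all estimators. They also do not cover a dimension selected from the data, which might avoid the unfavorable values of $m$.

\section{Proofs}\label{sec:proofs}

\subsection{Facts on Hermite functions}\label{sec:tools}
Recall that $-h_j''+x^2h_j=(2j+1)h_j$ and $xh_j=\sqrt{j/2}\,h_{j-1}+\sqrt{(j+1)/2}\,h_{j+1}$. If $t\in\cS_m$, then $t'$ and $xt$ belong to $\cS_{m+1}$. Using also $\|t\|_\infty^2\le\|t\|\|t'\|$, we get for fixed $p$
\begin{equation}\label{basic}
\|t'\|^2+\|xt\|^2\le2m\|t\|^2,\qquad\|t^{(p)}\|_\infty^2\lesssim m^{p+1/2}\|t\|^2 .
\end{equation}
On an interval $I$, $\sup_It^2\le|I|^{-1}\int_It^2+2\int_I|tt'|$. So, if the points $z_j$ are at mutual distances $\gtrsim m^{-1/2}$,
\begin{equation}\label{sampling}
\sum_j\ \sup_{|x-z_j|\le m^{-1/2}}t^{(p)}(x)^2\lesssim m^{p+1/2}\|t\|^2 .
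\end{equation}
Jensen's inequality and (\ref{basic}) give
\begin{equation}\label{gram}
\|t\|_{f_0}^2\ge(1+2m)^{-\gamma}\|t\|^2 .
\end{equation}
We can therefore fix $K_\gamma$ so that
\begin{equation}\label{normalize}
f_0\le f\le4\ \text{ and }\int f\le3+\int f_0\quad\Longrightarrow\quad \frac f{\int f}\in\cF(\gamma,K_\gamma).
\end{equation}
By (\ref{basic}), $\sum_{j<m}x^2h_j(x)^2\lesssim m^{3/2}\min(x^2/m,1)$. Hence, for any density $f$,
\[
m^2/2=\sum_{j<m}\|xh_j\|^2\le\|\Psi_{m+1}^{-1}\|_{\op}\sum_{j<m}\|xh_j\|_f^2=\|\Psi_{m+1}^{-1}\|_{\op}\,o(m^{3/2}),
\]
so $\cF(\gamma,K)$ is empty when $\gamma\le1/2$.

For an integer $M\ge1$, we write
\[
h:=h_M,\qquad\lambda:=\sqrt{2M+1},\qquad\omega(x):=\sqrt{\lambda^2-x^2}.
\]
The zeros of $h$ are $x_1<\dots<x_M$. They lie in $(-\lambda,\lambda)$, and $\omega_j:=\omega(x_j)$. We use the following classical estimates, whose constants are numerical (see Szeg\H o \cite[Section 6.32 and Theorem 8.22.9]{Szego}, Muckenhoupt \cite{Muck}, and Levin and Lubinsky \cite{LL}).
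\begin{itemize}
\item[(H1)] $h(x)^2\lesssim(M^{1/3}+|\lambda^2-x^2|)^{-1/2}$ on $\mathbb R$, $h(\lambda)^2\asymp M^{-1/6}$, and $|h(x)|\lesssim e^{-cx^2}$ for $|x|\ge2\lambda$.
\item[(H2)] For $|x|\le\lambda-\lambda^{-1/3}$, $h=\sqrt{2/\pi}\,\omega^{-1/2}\cos\phi+O(\lambda\omega^{-7/2})$, where $\phi'=\omega$.
\item[(H3)] $h'(x_j)^2\asymp\omega_j\asymp M^{1/6}\min(j,M+1-j)^{1/3}$ and $x_{j+1}-x_j\asymp1/\omega_j$.
\end{itemize}
It follows from (H3) that
\begin{equation}\label{sums}
\sum_j\omega_j^{-2}\lesssim1,\qquad\sum_j\omega_j^{-3}\lesssim\frac{\log(M+1)}\lambda,\qquad\sum_j\omega_j^{-4}\lesssim M^{-2/3}.
\end{equation}
The function $h'^2+\omega^2h^2$ has derivative $-2xh^2$, so it is maximal at $0$. This gives $h'^2\lesssim\lambda$ on $[-\lambda,\lambda]$. For $t\in\cS_M$, Lagrange interpolation and Gauss quadrature read
\begin{equation}\label{lagrange}
t(x)=h(x)\sum_j\frac{t(x_j)}{h'(x_j)(x-x_j)},\qquad\|t\|^2=2\sum_j\frac{t(x_j)^2}{h'(x_j)^2}.
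\end{equation}
Finally, by the recursion for $xh_j$, the moments of the law of $x/\lambda$ under $h(x)^2dx$ converge to those of the arcsine law on $[-1,1]$ as $M\to\infty$. In particular, this law converges weakly.

\subsection{Proof of Proposition \ref{prop:upper}}
Let $\theta>0$ and $E:=\{|t|<\theta|t'|\}$. The function
\[
\Phi:=\max\big(-\theta t'^2,\min(tt',\theta t'^2)\big)
\]
is Lipschitz and vanishes at infinity. On $E$, we have $\Phi'=t'^2+tt''\ge t'^2-\theta|t't''|$. Outside $E$, $\Phi=\pm\theta t'^2$, so $|\Phi'|=2\theta|t't''|$ almost everywhere there. As $\int\Phi'=0$, we obtain $\int_Et'^2\le2\theta\|t'\|\|t''\|$. Splitting $\int t'^2f$ along $E$ gives
\[
\|t'\|_f^2\le\theta^{-2}\|t\|_f^2+2\theta\|f\|_\infty\|t'\|\|t''\|,
\]
and minimizing in $\theta$ yields (\ref{bernstein}). By (\ref{basic}), $\|t'\|\|t''\|\le(2m+2)^{3/2}\|\Psi_m^{-1}\|_{\op}\|t\|_f^2$, whence the bound on $\sO_1$. The first bound on $\sF_1$ holds because $\dim\cS_m=m$. The second follows from (\ref{OF}) and (\ref{basic}).

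The operator $\Gamma$ has rank two. Its operator and Hilbert-Schmidt norms for $\|.\|_f$ thus both satisfy
\begin{equation}\label{Gamma}
\|\Gamma\|^2\lesssim m\|\Psi_{m+1}^{-1}\|_{\op}\big(\|h_m\|_f^2+\|h_{m+1}\|_f^2\big).
\end{equation}
By (H1), $h_M(x)^2\lesssim M^{-1/4}|\lambda-|x||^{-1/2}$. Using $f\le\|f\|_\infty$ within distance $1$ of $\pm\lambda$ and $\int f=1$ elsewhere, we get $\|h_M\|_f^2\lesssim(1+\|f\|_\infty)M^{-1/4}$. We conclude with (\ref{rank2}). \qed

\subsection{Proof of Proposition \ref{prop:lower}}
Throughout this proof, $m$ is large, constants may depend on $\gamma,A,s,D$, and
\[
\rho:=m^{-\gamma},\qquad w:=m^{-1/2-\gamma/3},\qquad k:=\lceil\gamma\rceil .
\]
Each step uses its own $M\asymp m$, so that $\lambda\asymp\sqrt m$, $w^3\lambda^3\asymp\rho$ and $w\lambda^3\asymp\rho m^{a_1}$. Three observations are used repeatedly.
\begin{itemize}
\item[(a)] Since $f\ge f_0$, (\ref{gram}) shows that $\|t\|_f^2\lesssim\rho$ implies $\|t\|\lesssim1$ for $t\in\cS_d$.
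\item[(b)] Let the intervals $T_j$ have length $w$ and centers $z_j$ at mutual distances $\gtrsim1/\lambda$. By (\ref{sampling}), $\sum_j\int_{T_j}(t-t(z_j))^2\lesssim\rho\|t\|^2$ for $t\in\cS_{d+1}$.
\item[(c)] Let $t\in\cS_d$ satisfy $\|t\|\lesssim1$, and suppose that $|t'|\gtrsim\lambda^{3/2}$ at one point of an interval $T$ of length $\asymp w$. Then $|\partial_it|\gtrsim\lambda^{3/2}$ on all of $T$, because $\|t''\|_\infty\lesssim\lambda^{5/2}$, $w\lambda\to0$ and $\|\Gamma t\|_\infty\lesssim\lambda$.
\end{itemize}

\medskip
\noindent{\bf Step 1. A design with $\sF_i\gtrsim m^{v_1}$.}
Take $M:=\lfloor(m-k)/2\rfloor$ and $H(x):=h(x/\sqrt2)$. By (H3), $H$ has $\asymp m$ zeros in $[\lambda/4,\lambda/2]$. Keep as many of them as possible, but at most $1/w$, and call them $z_j$. Let $T_j$ be the interval of length $w$ centered at $z_j$, and let $g_m:=\sum_j\mathbf 1_{T_j}$. Then (\ref{gm}) holds and $\int g_m\asymp\min(1,mw)$. Consider
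\[
t_j(x):=\sqrt\lambda\,\Big(\frac x{z_j}\Big)^k\frac{H(x)^2}{x-z_j}\ \in\cS_m .
\]
For each fixed $p\ge0$,
\[
\int\lambda\,|x/\lambda|^{p}\frac{H(x)^4}{(x-z_j)^2}dx\lesssim1 .
\]
Indeed, on $[-\lambda,\lambda]$ we have $\lambda H^2\lesssim1$, and $\int H^2/(x-z_j)^2\lesssim1$ by (\ref{lagrange}). Elsewhere, $|x-z_j|\ge\lambda/2$, $H$ is bounded, and $\int|x/\lambda|^pH^2\lesssim1$.

The choices $p=2k$ and $p=2k-2\gamma$ give $\|t_j\|\lesssim1$ and $\|t_j\|_{f_*}^2\lesssim\rho$. Since $t_j$ vanishes at the center of every tooth, (b) yields $\|t_j\|_f^2\lesssim\rho$. Moreover $t_j'(z_j)=\sqrt\lambda H'(z_j)^2\asymp\lambda^{3/2}$. By (c) and (\ref{OF}),
\[
\sF_i(m,f)\gtrsim\frac{\lambda^3}\rho\min(1,mw)\asymp m^{v_1}.
\]

\medskip
\noindent{\bf Step 2. A bump and its projection.}
Let $\eta>0$ be a small constant, to be fixed later. In Steps 2 to 4, implied constants do not depend on $\eta$ unless we write $\lesssim_\eta$, and $m$ is large depending on $\eta$. Fix a smooth function $\chi$, supported in $[-1,2]$ and equal to $1$ on $[0,1]$. Given $u\in\cS_d$ and $x_0\in[\lambda/8,2\lambda]$, put
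\[
J:=[x_0,x_0+\eta/\lambda],\qquad b(x):=u(x_0)\,\chi\big(\lambda(x-x_0)/\eta\big).
\]
The weight will be $f=f_1+\mathbf 1_J$ with $f_1\ge f_*$, and we shall ensure that
\begin{equation}\label{setup}
u(x_0)^2\asymp\frac{\lambda\rho}{\eta^3},\qquad
\sup_J|u'|\lesssim\lambda|u(x_0)|,\qquad
\|u\|_{f_1}^2\lesssim\rho,\qquad
\sup_{{\rm supp}\,b}f_1\to0 .
\end{equation}
Under (\ref{setup}), $\|b\|^2\asymp\rho/\eta^2$, $\|b\|_{f_1}^2=o(\rho)$, and $\int_J(b-u)^2\lesssim\eta^2u(x_0)^2|J|\lesssim\rho$. Hence $\|b-u\|_f^2\lesssim\rho$. Let
\[
v:=Pb,\qquad r:=v-u=P(b-u),
\]
and let $\xi_0$ minimize $|r|$ on $J$. As $P$ is a contraction for $\|.\|_f$, (a) and $r(\xi_0)^2|J|\le\|r\|_f^2$ give
\begin{equation}\label{resid}
\|r\|_f^2\lesssim\rho,\qquad\|r\|\lesssim1,\qquad|r(\xi_0)|\lesssim\eta|u(x_0)|\asymp\eta|u(\xi_0)| .
\end{equation}
Steps 3 and 4 will show that, for a small enough fixed $\eta$,
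\begin{equation}\label{goal}
\|\partial_iv\|_f^2\gtrsim\rho\,m^{a_i}.
\end{equation}

Let us check that (\ref{goal}) completes the proof. Since $\|v\|_f^2\le\|b\|_f^2\lesssim_\eta\rho$, it gives $\sF_i\ge\sO_i\gtrsim_\eta m^{a_i}$. Together with Step 1, this settles the first two inequalities of the proposition. Next, $\|(x^2-d^2/dx^2)^pb\|\lesssim_\eta m^p\|b\|$ for each fixed integer $p$. By H\"older's inequality,
\[
\sum_j(j+1)^s\langle b,h_j\rangle^2\lesssim_\eta m^s\rho .
\]
Thus $c\rho^{-1/2}m^{-s/2}b\in W^s(D)$ for a small constant $c$. Finally, $\|b'\|_f^2\lesssim_\eta m\rho$ is negligible in comparison with (\ref{goal}), since $a_i>1$. This gives the third inequality.

\medskip
\noindent{\bf Step 3. A bump between two zeros.}
We assume $\gamma\le3/2$ and prove that $\|\partial_iv\|_f^2\gtrsim\rho m^{a_1}$. This is (\ref{goal}) for $i=1$, and also for $i=2$ when $\gamma\le3/4$.

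{\it Construction.} Take $M:=d$. By (H2), there is a point $x_0=\lambda/4+O(1/\lambda)$ with $h(x_0)^2\asymp1/\lambda$. Put $\delta_j:=\lambda|x_j-x_0|$. As $h'^2\lesssim\lambda$, we have $\delta_j\gtrsim1$ for every $j$. Let $N:=(\eta^3/\rho)^{1/2}$, so that $N\to\infty$ and $N\le m^{3/4}$. Choose a zero $z=x_l>x_0$ with $\delta_l\asymp N$, and define
\[
u(x):=\frac{h(x)}{x-z},\qquad w_j:=\frac{\eta}{\lambda\delta_j^{2/3}},\qquad f_1:=f_*+\sum_{j\ne l}\mathbf 1_{T_j},
\]
where $T_j$ has center $x_j$ and length $w_j$. For small $\eta$, the teeth and the support of $b$ are pairwise disjoint. Also $\sum_jw_j\lesssim m^{-1/6}$, so (\ref{gm}) holds.

Only the third condition of (\ref{setup}) needs an argument. By (\ref{lagrange}), $\|u\|^2=2$. We have $f_*\lesssim\rho$ outside $[-\lambda/8,\lambda/8]$, and $u^2\lesssim\lambda^{-3}\lesssim\rho$ inside, because $\gamma\le3/2$. Hence $\|u\|_{f_*}^2\lesssim\rho$. On the teeth,
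\[
\sum_{j\ne l}\int_{T_j}u^2\lesssim\sum_{j\ne l}\frac{w_j^3\lambda}{(x_j-z)^2}
=\eta^3\sum_{j\ne l}\frac1{\delta_j^2\,(\lambda|x_j-z|)^2}\lesssim\frac{\eta^3}{N^2}=\rho .
\]
Here we used that one of $\delta_j$ and $\lambda|x_j-z|$ is at least $\delta_l/2$, and that the points $\lambda x_j$ are uniformly separated.

{\it The fit is large at $z$.} Let $\xi_j$ minimize $|r|$ on $T_j$, so that $\sum_{j\ne l}w_jr(\xi_j)^2\lesssim\rho$. We move the zeros of $u$ to these points:
\[
\widetilde u(x):=u(x)\prod_{j\ne l}\frac{x-\xi_j}{x-x_j}.
\]
Let $x$ belong to $J$ or to a tooth, or let $x=z$. By the Cauchy-Schwarz inequality and $\sum_j\delta_j^{-4/3}\lesssim1$, the sum of $w_j/|x-x_j|$ over the teeth not containing $x$ is $O(\eta)$. So the product of the corresponding factors is $1+O(\eta)$. Moreover $h(x)/(x-x_j)\asymp h'(x_j)$ on $T_j$, since $|h''|\le\lambda^2|h|$ there and $\lambda w_j\lesssim\eta$. Therefore
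\[
|\widetilde u(z)|\asymp|h'(z)|,\qquad|\widetilde u(\xi_0)|\asymp|u(\xi_0)|,\qquad
|\widetilde u'(\xi_j)|\asymp\frac{|h'(x_j)|}{|x_j-z|}.
\]
The rational function $r/\widetilde u$ is bounded at infinity and has at most simple poles, located at the $\xi_j$'s. Its partial fraction expansion gives
\[
\frac{r(z)}{\widetilde u(z)}=\frac{r(\xi_0)}{\widetilde u(\xi_0)}
+\sum_{j\ne l}\frac{r(\xi_j)(\xi_0-z)}{\widetilde u'(\xi_j)(z-\xi_j)(\xi_0-\xi_j)} .
\]
The first term is $O(\eta)$ by (\ref{resid}). Up to a constant, the sum is bounded by
\[
N\sum_{j\ne l}\frac{|r(\xi_j)|}{\sqrt{\omega_j}\,\delta_j}
\lesssim N\sqrt\rho\,\Big(\frac1\eta\sum_j\frac\lambda{\omega_j}\delta_j^{-4/3}\Big)^{1/2}\lesssim\eta .
\]
For the last inequality, note that $\lambda/\omega_j\lesssim1$ if $|x_j|\le\lambda/2$, while $\lambda/\omega_j\lesssim m^{1/3}$ and $\delta_j\gtrsim m$ otherwise. Since $u(z)=h'(z)$, we can fix $\eta$ so that $|v(z)|\ge|h'(z)|/2$.

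{\it The fit is steep on the next tooth.} Differentiating (\ref{lagrange}) and using $h''(x_{l+1})=0$,
\[
v'(x_{l+1})=h'(x_{l+1})\sum_{j\ne l+1}\frac{v(x_j)}{h'(x_j)(x_{l+1}-x_j)} .
\]
The term $j=l$ of the sum has modulus $\gtrsim\lambda$. As $\|v\|\lesssim1$, the terms with $|j-l|>L$ contribute $O(\lambda/\sqrt L)$, by (\ref{lagrange}) and the Cauchy-Schwarz inequality. Fix a large $L$. For $0<|j-l|\le L$, we have $w_j\asymp\eta N^{-2/3}/\lambda\asymp w$, and so
\[
|v(x_j)|=|r(x_j)|\le|r(\xi_j)|+w_j\|r'\|_\infty\lesssim\sqrt{\rho/w}+w\lambda^{3/2}=o(\sqrt\lambda).
\]
These terms contribute $o(\lambda)$. Hence $|v'(x_{l+1})|\gtrsim\lambda^{3/2}$. Applying (c) on $T_{l+1}$ gives $\|\partial_iv\|_f^2\gtrsim w\lambda^3\asymp\rho m^{a_1}$.

\medskip
\noindent{\bf Step 4. A bump beyond the turning point.}
We assume $\gamma>3/4$ and prove (\ref{goal}) for $i=2$, and also for $i=1$ when $\gamma\ge3/2$. These are the remaining cases.

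{\it The comb.} Take $M:=d-1-2k$ and $\tau:=m^{5/9-\gamma}$. For $1\le j\le M$, let $T_j$ have center $x_j$ and length
\[
w_j:=\tau/\omega_j^2\quad\text{if }\gamma<3/2,\qquad w_j:=w\quad\text{if }\gamma\ge3/2 .
\]
In both cases, (H3) and (\ref{sums}) show that the teeth are disjoint, that $\sum_jw_j\le1$ and that $w_j\ge\tau/\omega_j^2$. We claim that
\begin{equation}\label{comb}
\sum_j\int_{T_j}(t-t(x_j))^2\lesssim\rho\|t\|^2\qquad\text{for every }t\in\cS_d .
\end{equation}
For $\gamma\ge3/2$, this is (b). Suppose $\gamma<3/2$ and let $S:=\sum_{p<d}h_p^2\lesssim\lambda$. The recursion for $h_p'$ gives $S'=-\sqrt{2d}\,h_dh_{d-1}$, and then $S''=2d(h_d^2-h_{d-1}^2)$. On $T_j$, the differential equation and (H1) yield
\[
\sum_{p<d}h_p'^2=\frac{S''}2+\sum_{p<d}(2p+1-x^2)h_p^2
\le dh_d^2+(2d-x^2)_+S\lesssim m^{5/6}+\omega_j^2\lambda\lesssim\omega_j^2\lambda .
\]
So the left side of (\ref{comb}) is at most a constant times $\|t\|^2\lambda\sum_jw_j^3\omega_j^2$. By (\ref{sums}), $\lambda\sum_jw_j^3\omega_j^2\lesssim\tau^3m^{-1/6}=m^{3/2-3\gamma}\le\rho$, which proves the claim.

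{\it Construction.} Let $q(y):=y^k(1+y)^k$ and $I:=[-\lambda+1/2,-\lambda+1]$. Define
\[
u(x):=q(x/\lambda)h(x),\qquad
f_1:=f_*+\sum_j\mathbf 1_{T_j}+\mathbf 1_I+\rho\min\big(q(x/\lambda)^{-2},\log m\big)\mathbf 1_{[-\lambda,\lambda]} .
\]
Then $u\in\cS_d$, $\|u\|\lesssim1$, and (\ref{gm}) holds for $g_m=f_1+\mathbf 1_J-f_*$. Each of the four parts of $f_1$ contributes $O(\rho)$ to $\|u\|_{f_1}^2$. For $f_*$, use $f_*(x)\lesssim\rho|x/\lambda|^{-2\gamma}$ and $k\ge\gamma$. For the teeth, use (\ref{comb}). On $I$, $q(x/\lambda)^2\le\lambda^{-2k}\lesssim\rho$. The last part contributes at most $\rho\|h\|^2$.

By (H1), $u(\lambda)^2\asymp m^{-1/6}$, which is much larger than $\lambda\rho$, while $u(2\lambda)$ is exponentially small. Choose $x_0\in[\lambda,2\lambda]$ with $u(x_0)^2=\lambda\rho/\eta^3$. On $[\lambda,\infty)$, $h$ is positive and decreasing, and $h(x)e^{x^2/2}$ is increasing. So $|h'/h|\le x$ there. Also, the support of $b$ meets neither $I$ nor the teeth. Thus (\ref{setup}) holds.

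{\it The fit is close to $u$.} We show that
\begin{equation}\label{close}
\limsup_{m\to\infty}\|r\|\lesssim\eta .
\end{equation}
By Euclidean division, $r(x)=\pi_m(x/\lambda)h(x)+r_1(x)$, where $\pi_m$ is a polynomial of degree at most $2k$ and $r_1\in\cS_M$. Note that $r_1(x_j)=r(x_j)$. From (\ref{resid}) and (\ref{comb}), $\sum_jw_jr(x_j)^2\lesssim\rho$. We now use (\ref{lagrange}), together with $w_j\ge\tau/\omega_j^2$, $\xi_0-x_j\ge\omega_j^2/(2\lambda)$ and $\rho\lambda/\tau\asymp m^{-1/18}$. This gives
\[
\|r_1\|^2\lesssim\rho\max_j\frac1{w_j\omega_j}\lesssim\frac{\rho\lambda}\tau\to0
\]
and, by (\ref{sums}),
\[
\frac{r_1(\xi_0)^2}{h(\xi_0)^2}\lesssim\rho\sum_j\frac1{w_j\omega_j(\xi_0-x_j)^2}
\lesssim\frac{\rho\lambda^2}\tau\sum_j\omega_j^{-3}\lesssim\frac{\rho\lambda\log m}\tau\to0 .
\]
In particular $\|\pi_m(\cdot/\lambda)h\|\lesssim1$. By convergence to the arcsine law, the coefficients of $\pi_m$ are bounded. Consider a subsequence along which $\pi_m\to\pi_\infty$ and $\xi_0/\lambda\to y_0\in[1,2]$. For every fixed $L$, the last part of $f_1$ and (\ref{resid}) give
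\[
\limsup_{m\to\infty}\int_{-\lambda}^\lambda r(x)^2\min\big(q(x/\lambda)^{-2},L\big)dx\le C,
\]
with $C$ independent of $L$. Letting $m$ and then $L$ tend to infinity,
\[
\int_{-1}^1\frac{\pi_\infty(y)^2}{q(y)^2}\frac{dy}{\sqrt{1-y^2}}<\infty .
\]
So $\pi_\infty$ vanishes to order at least $k$ at both $0$ and $-1$. Hence $\pi_\infty=cq$ for a real number $c$. It follows that $r(\xi_0)/u(\xi_0)\to c$, and $|c|\lesssim\eta$ by (\ref{resid}). This proves (\ref{close}).

{\it Strategy 1, $\gamma\ge3/2$.} We have $\sum_ju'(x_j)^2=\sum_jq(x_j/\lambda)^2h'(x_j)^2\gtrsim\lambda^3$ by (H3). By (\ref{sampling}) and (\ref{close}), $\sum_jr'(x_j)^2\lesssim\eta^2\lambda^3$. For small $\eta$, observation (b) applied to $v'$ gives
\[
\|v'\|_f^2\ge\frac w2\sum_jv'(x_j)^2-C\rho m\gtrsim w\lambda^3\asymp\rho m^{a_1}.
\]

{\it Strategy 2.} Here $m=M+2k$. Since $q(y)=y^{2k}+ky^{2k-1}+\cdots$, the recursion for $xh_j$ shows that
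\[
\langle u,h_m\rangle\to4^{-k},\qquad\langle u,h_{m-1}\rangle\to2k\,4^{-k}.
\]
By (\ref{close}), the same coefficients of $v$ differ from these limits by $O(\eta)$. By (H2), both $\int_Ih_m^2$ and $\int_Ih_{m+1}^2$ are equivalent to $\pi^{-1}\int_I\omega^{-1}\asymp m^{-1/4}$. As $2k>1$, the triangle inequality in $\mathbb L^2(I,dx)$ gives, for small $\eta$,
\[
\|\Gamma v\|_f^2\gtrsim m^{3/4}=\rho m^{a_2}.
\]
On the other hand, $\|v'\|_f^2\lesssim_\eta\rho m^{a_1}$ by Proposition \ref{prop:upper} and (\ref{normalize}), and $a_1<a_2$. So (\ref{goal}) follows from (\ref{rank2}). \qed

\subsection{Proofs of Theorems \ref{thm:matrices} and \ref{thm:risk}}
Theorem \ref{thm:matrices} follows from Proposition \ref{prop:upper}, Proposition \ref{prop:lower} with $f_*=f_0$, and (\ref{normalize}). The passage to the risk relies on the next lemma. Its upper bound is a variant of \cite[Propositions 3.8 and 3.9]{CM}.

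\begin{lemma}\label{lem:risk}
For large $n$, uniformly in admissible $m$, $f\in\cF(\gamma,K)$ and $b\in W^s(D)$,
\begin{align*}
\sR_{i,n}&\le C\big(m^{1-s}+\sO_im^{-s}+(1+\sF_i)/n\big),\\
\sR_{i,n}&\ge\max\big(c\,\sF_i/n,\ \ c\,\sB_i-Cm^{1-s}-C\sO_im^{-s}/\log n\big),
\end{align*}
where $c,C>0$ depend only on $\gamma,K,s,D,\sigma$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that $\frac12\|t\|_f^2\le\|t\|_n^2\le\frac32\|t\|_f^2$ for all $t\in\cS_{m+1}$. As $m$ is admissible, $\Omega\subset\Lambda_{m+1}$, and $\mathbb P(\Omega^c)\lesssim n^{-8}$ by the matrix Chernoff inequality (see \cite{CDL} and \cite[Lemma 8.1]{CM}).

Let $t_0$ be the projection of $b$ on $\cS_{m-1}$ in $\mathbb L^2(\mathbb R,dx)$, with $\cS_0=\{0\}$. Then $\partial_it_0=t_0'$, $\|b-t_0\|_f^2\lesssim m^{-s}$ and $\mathbb E\|b'-t_0'\|_n^2=\|b'-t_0'\|_f^2\lesssim m^{1-s}$. In particular, $\sB_i\lesssim\sO_im^{-s}+m^{1-s}$.

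On $\Lambda_{m+1}$, $\|\widehat b_d\|^2\le\|\widehat\Psi_d^{-1}\|_{\op}\|\widehat b_d\|_n^2\lesssim\sum_jY_j^2$. Since $b$ is bounded, (\ref{basic}) shows that the expectation of $\|\widetilde b_m^{\prime,i}-t_0'\|_\infty^2$ given the design is $O(m^{3/2}n)$. So $\Omega^c$ contributes $O(m^{1-s}+1/n)$ to the risk.

On $\Omega$, the conditional risk is the sum of a variance and a squared bias. The variance is $\sigma^2/n$ times the squared Hilbert-Schmidt norm of $\partial_i$ for $\|.\|_n$, and this squared norm lies between $\sF_i/3$ and $3\sF_i$. The squared bias is $\|\partial_i(Pb+\widehat Pe)-b'\|_n^2$, where $e:=b-Pb$ and $\widehat P$ is the empirical projection on $\cS_d$. Let $(\psi_j)$ be an orthonormal basis of $\cS_d$ for $\|.\|_f$. The empirical scalar products $\langle e,\psi_j\rangle_n$ are centered, so
\[
\mathbb E\big[\|\widehat Pe\|_f^2\mathbf 1_\Omega\big]\le4\sum_j\mathbb E\big[\langle e,\psi_j\rangle_n^2\big]
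\le\frac4n\mathfrak L(d)\|\Psi_d^{-1}\|_{\op}\|e\|_f^2\lesssim\frac{m^{-s}}{\log n}.
\]
Finally, $\partial_iPb-t_0'$ and $\partial_i\widehat Pe$ belong to $\cS_{m+1}$, where the two norms are equivalent on $\Omega$. The triangle inequality gives both bounds.
\end{proof}

The upper bound of Theorem \ref{thm:risk} follows from Lemma \ref{lem:risk} and Proposition \ref{prop:upper}. For the lower bound, let first $m\ge m_0$, with $m_0$ a large constant. Proposition \ref{prop:lower}, (\ref{normalize}) and Lemma \ref{lem:risk} give $\overline{\sR}_{i,n}(m)\gtrsim m^{v_i}/n$, and also, for large $n$,
\[
\overline{\sR}_{i,n}(m)\ge m^{a_i-s}\big(c-Cm^{1-a_i}-C/\log n\big)\gtrsim m^{a_i-s}.
\]
For $m<m_0$, take $f$ proportional to $f_0$ and $b$ a small multiple of $h_{m+2}$. Then $b'\notin\cS_{m+1}$. By the law of large numbers and Fatou's lemma, the risk is bounded from below by a positive constant for large $n$. \qed

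\subsection{Proof of Proposition \ref{prop:fixed}}
Let $Q(m,f)$ be one of the three quantities of Proposition \ref{prop:lower}, and let $\beta$ be the corresponding exponent. Let $\mu_p\to\infty$ be integers and let $\delta_p\to0$ be positive. We claim that some $f\in\cF(\gamma,K)$ satisfies $Q(\mu_p,f)\gtrsim\delta_p\mu_p^\beta$ for infinitely many $p$.

Start from $f^{(0)}:=f_0$. Given $f^{(l-1)}$, apply Proposition \ref{prop:lower} with $f_*=2^lf^{(l-1)}$, and set $f^{(l)}:=f^{(l-1)}+2^{-l}g_{\mu_{p_l}}$. For $p_l$ large enough, $Q(\mu_{p_l},f^{(l)})>\delta_{p_l}\mu_{p_l}^\beta$. The strict inequalities obtained at the earlier stages also persist for large $p_l$. Indeed, once a witness $b$ is fixed in the case of the bias, they depend continuously on finitely many integrals $\int\varphi f$ with $\varphi\in\mathbb L^1(\mathbb R,dx)$, and $\int\varphi g_m\to0$ by (\ref{gm}). The increasing limit of the $f^{(l)}$'s satisfies all these inequalities in the wide sense, and (\ref{normalize}) applies to it. This proves the claim.

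The choice $\mu_p=p$, $\delta_p=(\log p)^{-1/2}$ gives the statements on $\sO_i$ and $\sF_i$. For the risk, restrict $n$ to a subsequence along which the same one of the two terms $m_n^{a_i-s}$ and $m_n^{v_i}/n$ is the larger. Take $\mu_n=m_n$ and $\delta_n=(\log n)^{-1/2}$. If the second term is the larger, we apply the claim to $\sF_i$ and conclude by Lemma \ref{lem:risk}. Otherwise, we apply it to the bias. The linear maps
\[
b\longmapsto(m_n^{s-a_i}\log n)^{1/2}(\partial_iPb-b'),
\]
from the Hilbert space with unit ball $W^s(D)$ into $\mathbb L^2(f(x)dx)$, then have unbounded norms. By the Banach-Steinhaus theorem, $m_n^{s-a_i}\log(n)\,\sB_i(m_n,f,b)$ is unbounded for some $b\in W^s(D)$. Since $a_i-1>1/3$ and $m_n\ge(\log n)^3$, the negative terms in Lemma \ref{lem:risk} are $O(m_n^{a_i-s}/\log n)$. The result follows. \qed

\subsection{Proof of Proposition \ref{prop:regular}}
(i) Let $(p_j)$ be the orthonormal polynomials for the weight $f(x)e^{-x^2}$, with recursion $xp_j=\alpha_{j+1}p_{j+1}+\beta_jp_j+\alpha_jp_{j-1}$. The derivative of $p_je^{-x^2/2}$ is $(p_j'-xp_j)e^{-x^2/2}$. The coefficients of $p_j'-xp_j$ on $p_{j+1}$ and $p_{j-1}$ are $-\alpha_{j+1}$ and $j/\alpha_j-\alpha_j$. Hence
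\[
\sF_1(m,f)\ge\sum_{j=1}^{m-1}\Big[\alpha_j^2+\Big(\frac j{\alpha_j}-\alpha_j\Big)^2\Big]\ge(2\sqrt2-2)\sum_{j=1}^{m-1}j .
\]

(ii) Choose $\tau_0$ with $\nu((0,\tau_0])>0$. As $e^{-\tau x^2}$ is nonincreasing in $\tau$, restricting $\nu$ to $(0,\tau_0]$ changes the mixture by a bounded factor. For $t\in\cS_m$, the function $t_\tau:=te^{-\tau x^2/2}$ is an element of $\cS_m$ composed with $x\mapsto\sqrt{1+\tau}\,x$. By (\ref{basic}),
\[
\int t'^2e^{-\tau x^2}dx=\|t_\tau'+\tau xt_\tau\|^2\le8(1+\tau)m\int t^2e^{-\tau x^2}dx .
\]
Integrating over $\tau\le\tau_0$ gives $\sO_1\lesssim m$. We conclude with $\sF_1\le m\sO_1$ and (i).

(iii) Both designs satisfy the assumption of (ii). By (H1) and (H2), they also satisfy $\|h_m\|_f^2\asymp m^{-1/2}$.

If $f\asymp f_0$, then (\ref{gram}) and (\ref{Gamma}) give $\|\Gamma\|^2\lesssim m^{\gamma+1/2}$. Conversely, let $t:=(x/\sqrt m)^kh_{m-k}$ with $k=\lceil\gamma\rceil$. Then $\|t\|_f^2\lesssim m^{-\gamma}$, $\langle t,h_m\rangle\asymp1$ and $\langle t,h_{m-1}\rangle=0$. So $\|\Gamma\|^2\asymp m^{\gamma+1/2}$.

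For the $\mathcal N(0,1)$ density, even and odd functions are orthogonal. For $j\in\{m-1,m\}$, the minimum of $\|t\|_f^2$ over $t\in\cS_{m+1}$ with $\langle t,h_j\rangle=1$ is therefore attained in $\cS_{j+1}$. A dilation shows that it equals $(2\pi)^{-1/2}(3/2)^{-j-1/2}$. So $\|\Gamma\|^2\asymp\sqrt m\,(3/2)^m$.

In both cases, $\|\Gamma\|^2$ is much larger than $\sO_1(m+1,f)\asymp m$, and (\ref{rank2}) gives $\sO_2\asymp\|\Gamma\|^2$. It also gives $\sF_2\lesssim m^2+\|\Gamma\|^2$ and $m^2\lesssim\sF_2+\|\Gamma\|^2$. Since $\sF_2\ge\sO_2$, we obtain $\sF_2\asymp m^2+\|\Gamma\|^2$. \qed

\end{document}
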